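# Covariate Adjustment Under Self-Censoring: Sharp Limits for a Binary Treatment and Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of adjustment set when a binary outcome censors itself and a binary treatment serves as its shadow variable. Chen et al. (2023) gave tests that certify a set for this purpose, and a weighting estimator built on the first set that passes. We ask what a better search could achieve, measured by asymptotic variance with discrete covariates and saturated nuisance models. With complete data, including pure predictors of the outcome never hurts. Under self-censoring and equal allocation, this guarantee survives exactly when the lower bound $\rho$ on the response probabilities is at least $3/4$. Once the allocation ratio reaches $\sqrt2$, no $\rho<1$ suffices. Below the threshold, every ranking of the $2^k$ sets formed from $k$ predictors occurs. We find the worst-case variance inflation from including all the predictors, exactly for equal allocation and within a factor of nine otherwise. No selection rule based on the graph and conditional independences has a better worst case. For equal allocation, neither does any polynomial-time rule given the whole distribution as a table, unless P = NP. In contrast, an estimator that leaves the predictors out of the response model is at least as precise as all $2^k$ choices, and its advantage can be arbitrarily large.

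## 1 Introduction

An outcome is self-censoring when its value affects whether it is reported. Chen, Malinsky and Bhattacharya (2023) showed how to estimate a causal effect on such an outcome without knowing the causal graph. They use a randomized incentive to test whether a covariate set $\mathbf Z$ both removes confounding and makes the treatment a shadow variable. Their algorithm stops at the first set that passes, and their estimator uses that set in both the treatment weights and the response weights.

Many sets may pass, so a natural improvement is to return the most precise one. With complete data, one part of this choice is settled. Call a covariate a *precision variable* if it may predict the outcome but is otherwise unrelated to treatment and response. Adjusting for such a variable never increases the asymptotic variance of the estimated average causal effect (Rotnitzky and Smucler, 2020; Henckel et al., 2022).

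Here we determine what remains of this principle under self-censoring. Throughout, the treatment and outcome are binary, the covariates are discrete, and the nuisance models are saturated. We first write the variance in closed form (Theorem 1). For each treatment probability, we then find the exact response threshold above which precision variables are safe. Below it, the ranking of the candidate sets is unconstrained (Theorem 2). We quantify the loss from including every precision variable (Theorem 3) and show that two broad classes of search cannot improve on it in the worst case (Theorem 4). Finally, we show that the obstacle disappears when the outcome and response models may use different sets (Theorem 5).

**Related work on adjustment and shadow variables:** Identification with shadow variables is developed by d'Haultfœuille (2010) and Miao et al. (2024), who also give efficiency theory. Li et al. (2023) express influence functions through a representer equation, and Díaz (2026) does so with the treatment as the shadow variable. The influence function behind Theorem 1 is a special case of that of Díaz, with the equation solved explicitly. Bücker (2026) studies weak shadow variables. These works take the conditioning set as given.

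With complete data, precision variables remain safe in graphs with hidden variables (Smucler et al., 2022). Outcome predictors also help under missingness at random (Liu et al., 2026). The closest negative results concern the effect on the treated with complete data. For that estimand, White and Lu (2011) show that an added covariate can reduce precision, and Okubo (2026) shows that two faithful laws on one graph can have different optimal sets. Our reversal concerns the average effect and is caused by self-censoring. To our knowledge, Theorems 2–4 are new.

## 2 Motivating Example

Chen et al. (2023) consider a health program whose outcome is self-reported condom use. Suppose such a program is assigned by a fair coin, and that a baseline habit $X$ splits the population in half. The program raises the probability of use from $0.1$ to $0.3$ in one half, and from $0.7$ to $0.9$ in the other. Users answer the survey with probability $0.8$ and non-users with probability $0.4$.

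Both $\emptyset$ and $\{X\}$ are valid adjustment sets. The formulas below give these asymptotic variances.

| Estimator | Complete data | Self-censoring |
|---|---|---|
| No adjustment | 0.96 | 1.80 |
| Adjustment for $X$ | 0.60 | 2.385 |
| Estimator of Section 7 | 0.60 | about 0.91 |

Adjustment lowers the variance by 37.5% with complete data and raises it by 32.5% under self-censoring.

## 3 Model and Problem Setup

Let $A$ be the treatment, $Y$ the true outcome and $R$ the response indicator, all binary. Chen et al. write $Y^{(1)}$ and $R_Y$ for the last two. Let $\mathbf C$ be covariates that are always adjusted for, and let $\mathbf X=\{X_1,\dots,X_k\}$ be optional ones. All covariates precede treatment and take finitely many values. We observe $n$ independent copies of $(\mathbf C,\mathbf X,A,R,RY)$.

The candidate sets are $\mathbf Z=\mathbf C\cup\mathbf S$ with $\mathbf S\subseteq\mathbf X$. Write

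$$e=p(A=1\mid\mathbf C),\qquad f=1-e,\qquad \mu_a(\mathbf Z)=p(Y=1\mid A=a,\mathbf Z),$$

$$\pi_y=p(R=1\mid Y=y,\mathbf C),\qquad \omega_y=(1-\pi_y)/\pi_y,$$

and put $\mu=(\mu_1,\mu_0)$ and $\tau=\mu_1-\mu_0$. We assume the following.

- **(P1)** $\mathbf C\cup\mathbf X$ is a backdoor adjustment set for the effect of $A$ on $Y$.
- **(P2)** $A\perp\!\!\!\perp\mathbf X\mid\mathbf C$.
- **(P3)** $R\perp\!\!\!\perp(A,\mathbf X)\mid Y,\mathbf C$.
- **(P4)** In every stratum of positive probability of every candidate set, $e,\mu_a,\pi_y\in(0,1)$, $\pi_0\ne\pi_1$ and $\tau(\mathbf Z)\ne0$.

P2 and P3 say that the $X_j$ are precision variables. In P4, $\pi_0\neq\pi_1$ is self-censoring and $\tau(\mathbf Z)\neq0$ is the completeness condition for the shadow variable. A binary treatment can be complete only for an outcome with at most two values per stratum, so the binary outcome is the natural case.

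The tests of Chen et al. use an incentive $I$ and an auxiliary covariate $W$:

- **(C1)** $I\not\perp\!\!\!\perp R$.
- **(C2)** $A\perp\!\!\!\perp I\mid Y,R=1,\mathbf Z$.
- **(C3)** $W\not\perp\!\!\!\perp R\mid\mathbf Z$.
- **(C4)** $W\perp\!\!\!\perp R\mid A,\mathbf Z$.

Every law satisfying P1–P4 extends to one in which all $2^k$ candidates pass. Take $W$ and $I$ to be fair signs, independent of each other and of the covariates. For small $\delta>0$, use treatment probability $e+\delta W$ and response probability $\pi_Y+\delta I$. Then C1 is immediate, and C2 and C4 follow from the factorization in Figure 1. C3 holds because changing $W$ changes $p(R=1\mid W,\mathbf Z)$ by $\pm2\delta\,\tau(\mathbf Z)(\pi_1-\pi_0)\ne0$.

```
              X
              |
              v
W ---> A ---> Y ---> R <--- I
```

*Figure 1: The extended model within a stratum of $\mathbf C$.*

### Target of Inference

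The target is the average causal effect $\psi$. By P2,

$$\mu(\mathbf Z)=\mathbb E[\mu(\mathbf C,\mathbf X)\mid\mathbf Z],\tag{1}$$

so P1 gives $\psi=\mathbb E[\tau(\mathbf Z)]$ for every candidate. Let $\alpha=A/e-(1-A)/f$, and let $\mathbb P_n$ denote the sample mean. The estimator of Chen et al., with saturated models and no clipping, is

$$\hat\psi_{\mathbf S}=\mathbb P_n\big[\hat\alpha\,RY/\hat\pi_Y(\mathbf Z)\big].$$

Here $\hat\alpha$ uses the treated fraction in each stratum of $\mathbf Z$. The response weights solve

$$\mathbb P_n\big[(R/\hat\pi_Y(\mathbf Z)-1)\,h(A,\mathbf Z)\big]=0\quad\text{for all functions }h.\tag{2}$$

For $e,\rho\in(0,1)$, let $\mathcal P(e,\rho)$ be the class of laws satisfying P1–P4 with constant treatment probability $e$ and $\pi_0,\pi_1\ge\rho$ in every stratum. The number of covariates and their state spaces are unrestricted. We write $\omega=(1-\rho)/\rho$, so the response condition reads $\omega_0,\omega_1\le\omega$.

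## 4 Asymptotic Variance

For $\mu\in[0,1]^2$, define $m=f\mu_1+e\mu_0$ and

$$\Phi(\mu)=\mu_0\mu_1(e\mu_1+f\mu_0),\qquad g(\mu)=m(1-m)+\omega_1\Phi(\mu)+\omega_0\Phi(1-\mu),$$

where $1-\mu=(1-\mu_1,1-\mu_0)$.

**Theorem 1.** *Under P1–P4, $\sqrt n(\hat\psi_{\mathbf S}-\psi)$ converges in distribution to a centered normal with variance*

$$\sigma^2_{\mathbf S}=\mathbb E\left[\frac{g(\mu(\mathbf Z))}{ef}\right]-\psi^2 .\tag{3}$$

The proof is in Appendix A. To interpret the formula, use the identity

$$m(1-m)=f\mu_1(1-\mu_1)+e\mu_0(1-\mu_0)+ef\tau^2.\tag{4}$$

It shows that $V_{\mathbf S}:=\mathbb E[m(1-m)/(ef)]-\psi^2$ is the usual complete-data variance. Since $m(1-m)$ is concave, (1) and Jensen's inequality give $V_{\mathbf X}\le V_{\mathbf S}$.

The two cubic terms are the cost of self-censoring, and they are not concave. Intuitively, in a stratum where nearly everyone has $Y=1$, the data say little about $\pi_0$. The effect is then read mainly from the difference in response rates between the arms. That difference is noisy however predictable the outcome is.

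For a fixed covariate distribution and $e$, (3) is a polynomial in the outcome probabilities and the $\omega_y$. P4 excludes only finitely many hyperplanes in these parameters. We may therefore calculate with *boundary laws*, which allow any $\mu\in[0,1]^2$ and $\omega_y\in[0,\omega]$, and then approximate them within $\mathcal P(e,\rho)$.

## 5 The Response Threshold

Define

$$\omega^*(e)=\min\left\{\frac{5ef-1}{1-ef},\ \ 2f-\frac{f^3}{e^2},\ \ 2e-\frac{e^3}{f^2}\right\},\qquad \rho^*(e)=\frac1{1+\max\{\omega^*(e),0\}}.$$

Thus $\rho^*(1/2)=3/4$, and $\rho^*(e)=1$ whenever $\max\{e/f,f/e\}\ge\sqrt2$. The latter case includes $3{:}2$ and $2{:}1$ allocation.

**Theorem 2.** *Let $e,\rho\in(0,1)$.*

*(a) If $\rho\ge\rho^*(e)$, then every law in $\mathcal P(e,\rho)$ has $\sigma^2_{\mathbf S'}\le\sigma^2_{\mathbf S}$ whenever $\mathbf S\subseteq\mathbf S'$.*

*(b) If $\rho<\rho^*(e)$, then for every $k$, every strict ranking of the $2^k$ subsets of $\mathbf X$ is their ranking by $\sigma^2_{\mathbf S}$ under some law in $\mathcal P(e,\rho)$. One can take $\mathbf C=\emptyset$, the $X_j$ to be independent fair coins, and $\tau>1/2$ in every stratum.*

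The last clause shows that the phenomenon does not require a weak shadow variable.

*Proof.* Put $\nu_a=\omega_1\mu_a+\omega_0(1-\mu_a)\in[0,\omega]$. Half the Hessian of $g$ in $(\mu_1,\mu_0)$ is

$$H(\nu_1,\nu_0)=-\begin{pmatrix}f^2&ef\\ef&e^2\end{pmatrix}+\begin{pmatrix}e\nu_0&e\nu_1+f\nu_0\\ e\nu_1+f\nu_0&f\nu_1\end{pmatrix}.$$

The first summand is negative semidefinite and nonzero. The second has determinant $ef\nu_0\nu_1-(e\nu_1+f\nu_0)^2$, which is negative unless $\nu=0$. Hence $H$ always has a strictly negative direction. It is therefore negative semidefinite if $\det H\ge0$, and indefinite otherwise.

At the corners of $[0,\omega]^2$ we have $\det H(0,0)=0$ and

$$\begin{aligned}
\det H(\omega,\omega)&=\omega\{5ef-1-(1-ef)\omega\},\\
\det H(\omega,0)&=\omega\{2e^2f-f^3-e^2\omega\},\\
\det H(0,\omega)&=\omega\{2ef^2-e^3-f^2\omega\}.
\end{aligned}$$

All are nonnegative exactly when $\omega\le\omega^*(e)$, that is, when $\rho\ge\rho^*(e)$.

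(a) The matrix $H$ is affine in $\nu$ and negative semidefinite at the four corners, so it is negative semidefinite on the whole square. Thus $g$ is concave in every stratum of $\mathbf C$. The claim follows from (1), (3) and Jensen's inequality.

(b) Some corner has $\det H<0$. At $\mu=(1,0)$ we have $(\nu_1,\nu_0)=(\omega_1,\omega_0)$. By continuity, we can choose distinct $\omega_0,\omega_1\in(0,\omega)$ and a point $\mu^*\in(0,1)^2$ with $\mu_1^*-\mu_0^*>1/2$ at which $H$ is indefinite. Choose vectors $v_+$ and $v_-$ with $v_\pm^\top Hv_\pm=\pm1$.

Let $r(\mathbf S)$ be the desired rank of $\mathbf S$. Möbius inversion gives numbers $c_{\mathbf T}$ such that

$$r(\mathbf S)-r(\emptyset)=\sum_{\emptyset\ne\mathbf T\subseteq\mathbf S}c_{\mathbf T}\quad\text{for all }\mathbf S.$$

Let the $X_j$ be independent fair signs, and set

$$\mu(\mathbf X)=\mu^*+\epsilon\sum_{\mathbf T\ne\emptyset,\ c_{\mathbf T}\neq0}\sqrt{|c_{\mathbf T}|}\;v_{\operatorname{sign}c_{\mathbf T}}\prod_{X_j\in\mathbf T}X_j .$$

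By (1), $\mu(\mathbf S)$ keeps exactly the terms with $\mathbf T\subseteq\mathbf S$. The products are centered and orthonormal, so expanding the cubic $g$ around $\mu^*$ gives

$$\sigma^2_{\mathbf S}-\sigma^2_\emptyset=\frac{\epsilon^2}{ef}\{r(\mathbf S)-r(\emptyset)\}+O(\epsilon^3).$$

For small $\epsilon$, the law lies in $\mathcal P(e,\rho)$, has $\tau>1/2$ throughout, and has the required ranking. ∎

The proof of (a) works stratum by stratum. It therefore also covers observational studies in which $e$ varies with $\mathbf C$, provided $\min_y\pi_y\ge\rho^*(e)$ in each stratum.

## 6 Limits of the Search Procedure

### 6.1 The Cost of Including Every Precision Variable

Define the *loss* of $\mathbf S$ as $\sigma^2_{\mathbf S}/\min_{\mathbf S'}\sigma^2_{\mathbf S'}$. Let $\Lambda(e,\rho)$ be the supremum, over $\mathcal P(e,\rho)$, of the loss of the classical choice $\mathbf S=\mathbf X$.

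**Theorem 3.** *Let $\rho_0=(5-\sqrt5)/10\approx0.276$. Under equal allocation,*

$$\Lambda(\tfrac12,\rho)=\begin{cases}1,&3/4\le\rho<1,\\[2pt] 4(1-\rho),&\rho_0\le\rho\le3/4,\\[4pt] \dfrac{4(1-\rho)^2}{\rho(4-5\rho)},&0<\rho\le\rho_0.\end{cases}$$

*For all $e,\rho\in(0,1)$, we have $M\le\Lambda(e,\rho)\le9M$, where*

$$M=\max\left\{1,\ \frac{1-\rho}{\rho},\ \frac{1-\rho}{\min(e,f)}\right\}.$$

The proof is in Appendix B. Under equal allocation, the worst case is a binary covariate that predicts the outcome almost perfectly. With complete data, the same covariate would remove almost all the variance. The second statement shows that at any fixed $\rho<1$, the worst-case loss grows without bound as the allocation becomes unbalanced.

### 6.2 Lower Bounds for Selection Rules

One might hope to avoid this loss with more tests or more computation. Call a selection rule *qualitative* if it chooses $\mathbf S$, possibly at random, using only the state spaces, the causal graph and the list of conditional independences in the extended model. The list may include independences given $R=1$. The search of Chen et al., run with an independence oracle, uses only information of this kind.

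We also consider algorithms that receive the law as a *table*. The table lists each covariate pattern of positive probability, with that probability and its values of $\mu_a$ and $\pi_y$, all rational. Any one $\sigma^2_{\mathbf S}$ can then be computed in polynomial time.

**Theorem 4.**

*(a) For all $e,\rho\in(0,1)$, every qualitative rule has worst-case expected loss at least $\Lambda(e,\rho)$ over $\mathcal P(e,\rho)$.*

*(b) Fix $0<\rho<3/4$ and $1\le K<\Lambda(1/2,\rho)$. Given the table of a law in $\mathcal P(1/2,\rho)$, it is NP-hard to find a set with loss at most $K$.*

Under equal allocation, $3/4$ is therefore also a computational threshold. At or above it, $\mathbf X$ is always optimal. Below it, no polynomial-time algorithm has a better worst case than choosing $\mathbf X$, unless P = NP.

*Proof of (a).* Assume $\Lambda(e,\rho)>1$, since otherwise there is nothing to prove, and fix $1<K<\Lambda(e,\rho)$. By the first step of Appendix B, some law with $\mathbf C=\emptyset$ and a single covariate $X$ has $\sigma^2_{\{X\}}/\sigma^2_\emptyset>K$.

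Consider all extended laws on the same state space. They are indexed by $p(X)$, $\mu$, $\pi_y\in(\rho,1)$ and $\delta$, which range over an open subset of a Euclidean space. Each independence statement is a finite system of polynomial equations in these parameters, so it holds either everywhere or only on a null set (the argument of Meek, 1995). Outside a null set, the rule thus receives the same input. It chooses $\emptyset$ there with some fixed probability $\beta$.

If $\beta=0$, its loss exceeds $K$ on an open set of laws, minus that null set. If $\beta>0$, approach a boundary law in which $Y$ is a nonconstant function of $X$ and $\omega_0=\omega_1=0$. There $\sigma^2_{\{X\}}=0<\sigma^2_\emptyset$, so the expected loss is unbounded. Letting $K\uparrow\Lambda(e,\rho)$ proves the claim. ∎

*Proof of (b).* We use the following form of the PCP theorem (Feige, 1998). Consider CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\epsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon$ fraction of the clauses.

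*Two blocks.* Each block is a boundary law in which $Y$ equals a pre-treatment bit $B$, so its effect is zero.

- In the *helpful* block, $B$ is fair and $\omega_0=\omega_1=0$. The variance is $1$ without adjustment for $B$, and $0$ with it.
- The *harmful* block is the extremal example in Appendix B. Its variance is some $d>0$ without adjustment for $B$, and $\Lambda d$ with it, where $\Lambda=\Lambda(1/2,\rho)$.

Choose an integer $\ell$ and a rational $w\in(0,1)$ such that

$$\{1-(1-\epsilon/4)^\ell\}\Lambda>K,\qquad (1-w)\epsilon/4>Kwd.\tag{5}$$

*The construction.* Given a formula with $q$ variables, create one binary covariate for each of its $2q$ literals. The mandatory covariate $\mathbf C$ has two kinds of strata.

1. With probability $1-w$, the stratum is a uniformly chosen clause and follows the helpful block. The covariates of its three literals equal $B$. All others are zero.
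2. With probability $w$, the stratum is a uniformly chosen $\ell$-tuple of variables, with repetition allowed, and follows the harmful block. For each distinct variable $j$ in the tuple, draw an independent fair bit $U_j$ and set $X_j=U_j$ and $X_{\neg j}=U_j\oplus B$. All others are zero.

The second step is the standard sharing of a secret bit between two parties. The table has $O(q+q^\ell2^\ell)$ rows.

For a set $\mathbf S$ of literals, let $a$ be the fraction of clauses with no literal in $\mathbf S$. Let $b$ be the fraction of variables with both literals in $\mathbf S$. In a clause stratum, $\mathbf S$ determines $B$ if it contains a literal of the clause. In a tuple stratum, it determines $B$ if it contains both literals of a variable in the tuple. In every other case it is independent of $B$. All stratum effects are zero, so (3) gives

$$\sigma^2_{\mathbf S}=(1-w)a+wd\big[(1-b)^\ell+\Lambda\{1-(1-b)^\ell\}\big].\tag{6}$$

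*The gap.* If the formula is satisfiable, the true literals of a satisfying assignment give $a=b=0$ and variance $wd$.

Suppose instead that every assignment violates at least an $\epsilon$ fraction of the clauses. Given $\mathbf S$, make a literal true whenever it belongs to $\mathbf S$ and its negation does not, and assign the remaining variables arbitrarily. There are $5q/3$ clauses, and at most $5bq$ of them contain a variable with both literals in $\mathbf S$. The assignment therefore violates at most a fraction $a+3b$ of the clauses. Hence $a\ge\epsilon/4$ or $b\ge\epsilon/4$. By (5) and (6), every $\sigma^2_{\mathbf S}$ exceeds $Kwd$ by a constant that does not depend on the formula.

*Restoring P4.* Replace the two blocks by fixed nearby laws in $\mathcal P(1/2,\rho)$ with rational parameters. The constructed law then satisfies P4, because each stratum of each candidate set either determines $B$ or leaves its distribution unchanged. By (3), $\sigma^2_{\mathbf S}$ is a weighted average of the four block variances, plus the variance of the two block effects. It therefore changes by an arbitrarily small amount, uniformly in the formula and in $\mathbf S$.

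The gap persists, so computing the variance of any set with loss at most $K$ distinguishes the two kinds of formula. ∎

### 6.3 Limitations

Our comparisons concern asymptotic variances at a fixed law. Under equal allocation, the laws approaching the extremes of Theorems 3 and 4 have small effects, and the normal approximation may need very large samples there. Theorem 2(b) does not rely on small effects. We analyze saturated nuisance models, and parametric ones may have different thresholds. Finally, the reduction in Theorem 4(b) uses dependent covariates and response probabilities that vary with $\mathbf C$.

## 7 Estimation Procedure

The lower bounds concern estimators that use one set for every purpose. By P3, the response model needs only $\mathbf C$, and $\mathbf X$ can serve as an additional shadow variable. For a function $\lambda(A,\mathbf C,\mathbf X)$, consider

$$F=\tau+\alpha\left\{\frac{R(Y-\lambda)}{\pi_Y}+\lambda-\mu_A\right\},\tag{7}$$

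with $\mu$ and $\tau$ evaluated at $(\mathbf C,\mathbf X)$. Let $\lambda^*$ minimize

$$Q(\lambda)=\mathbb E[\omega_Y\alpha^2(Y-\lambda)^2]\quad\text{subject to}\quad\mathbb E[\alpha(Y-\lambda)\mid Y,\mathbf C]=0.\tag{8}$$

In each stratum of $\mathbf C$, this is a strictly convex, diagonal quadratic program with two linear constraints. The constraints are independent because $\mu_A(\mathbf C,\mathbf X)$ is not constant in the stratum. Thus $\lambda^*$ depends smoothly on the law and is found by solving one $2\times2$ system per stratum.

The procedure has four steps:

1. Estimate $e$ and $\pi_y$ as in Section 3, with $\mathbf Z=\mathbf C$.
2. Estimate $\mu_a(\mathbf C,\mathbf X)$ by the cell means of $RY/\hat\pi_Y$.
3. Solve (8) under the estimated law.
4. Average (7) over the sample with these estimates inserted.

**Theorem 5.** *Under P1–P4, this estimator is asymptotically normal with variance $\sigma_*^2=V_{\mathbf X}+Q(\lambda^*)$. Moreover:*

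*(a) $\sigma_*^2\le\min_{\mathbf S}\sigma^2_{\mathbf S}$.*

*(b) For any fixed $e$ and $\pi_0\neq\pi_1$ in $(0,1)$, the ratio $\min_{\mathbf S}\sigma^2_{\mathbf S}/\sigma_*^2$ is unbounded, even with one binary covariate.*

*(c) In the model P1–P4, no regular asymptotically linear estimator based on $(\mathbf C,\mathbf X,A,R,RY)$ has smaller variance.*

The proof is in Appendix C. Part (c) specializes standard efficiency arguments (Robins et al., 1994; Miao et al., 2024). It also shows that the behavior of $\sigma^2_{\mathbf S}$ is not a defect of weighting. If we take $\mathbf Z$ as the mandatory set and omit all other covariates, (8) has a single feasible point and the efficiency bound is exactly $\sigma^2_{\mathbf S}$.

## 8 Conclusion

For a binary treatment and outcome with saturated models, we have determined when precision variables are safe in the method of Chen et al. (2023). Above an explicit response threshold, the complete-data advice stands. Below it, any candidate set can be the best one. Qualitative rules cannot improve the worst case of including every precision variable, and under equal allocation neither can polynomial-time search, unless P = NP. Separating the response model from the outcome model attains the efficiency bound with no search over precision variables.

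Some questions remain. What is the exact value of $\Lambda(e,\rho)$ under unequal allocation? Is there a comparable threshold when the treatment and outcome have more than two levels? How do the comparisons change when the effect shrinks with the sample size?

# Appendix

## A Proof of Theorem 1

**Lemma.** *Assume P1–P4, and let $\mathbf C\subseteq\mathbf Z'\subseteq\mathbf Z=\mathbf C\cup\mathbf S$. Suppose $\lambda(A,\mathbf Z)$ satisfies $\mathbb E[\alpha(Y-\lambda)\mid Y,\mathbf Z']=0$. Define $F$ by (7) with $\mu=\mu(\mathbf Z)$. Form $\hat F$ by inserting root-$n$ consistent tables $\hat e(\mathbf Z)$, $\hat\mu_a(\mathbf Z)$, $\hat\lambda(A,\mathbf Z)$ and $\hat\pi_y(\mathbf Z')$. Then*

$$\mathbb P_n\hat F=\mathbb P_nF+o_p(n^{-1/2}),\qquad \mathbb EF=\psi,\qquad \operatorname{Var}F=V_{\mathbf S}+Q(\lambda).$$

*Proof.* The function $F$ is smooth in finitely many table entries. At the truth, its derivative with respect to each entry has mean zero:

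- For $\mu_a$, this is because $\mathbb E[\alpha\mathbb I(A=a)\mid\mathbf Z]=2a-1$.
- For $\lambda$, it is because $\mathbb E[R/\pi_Y-1\mid A,\mathbf Z]=0$.
- For $e$, it is because the braces in (7) have mean zero given $(A,\mathbf Z)$.
- For $1/\pi_y$, it is because $\mathbb E[\alpha R(Y-\lambda)\mid Y,\mathbf Z']=\pi_Y\,\mathbb E[\alpha(Y-\lambda)\mid Y,\mathbf Z']=0$.

A Taylor expansion gives the first claim. Next write

$$F=\{\tau+\alpha(Y-\mu_A)\}+(R/\pi_Y-1)\,\alpha(Y-\lambda).$$

The first term has mean $\psi$ and, by (4), variance $V_{\mathbf S}$. Given $(A,Y,\mathbf Z)$, the factor $R/\pi_Y-1$ has mean zero and variance $\omega_Y$. The other two claims follow. ∎

In each stratum, (2) is a linear system in $(1/\hat\pi_0,1/\hat\pi_1)$. Its limiting determinant is a nonzero multiple of $\tau(\mathbf Z)$, so the solution is root-$n$ consistent. Let $\hat\mu_a$ be the cell means of $RY/\hat\pi_Y$. For any $\lambda(A,\mathbf Z)$, the braces in (7) then average to zero in each cell of $(A,\mathbf Z)$. Hence $\mathbb P_n\hat F=\mathbb P_n\hat\tau=\hat\psi_{\mathbf S}$.

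Choose $\lambda_{\mathbf S}=1-\mu_{1-A}(\mathbf Z)$, and write $p_a(y)=p(Y=y\mid A=a,\mathbf Z)$. Then $Y-\lambda_{\mathbf S}=(2Y-1)\,p_{1-A}(Y)$, so

$$\mathbb E[\alpha(Y-\lambda_{\mathbf S})\mathbb I(Y=y)\mid\mathbf Z]=(2y-1)\{p_1(y)p_0(y)-p_0(y)p_1(y)\}=0.$$

The lemma therefore applies with $\mathbf Z'=\mathbf Z$. Finally,

$$Q(\lambda_{\mathbf S})=\mathbb E\sum_y\omega_y\left\{\frac{p_1(y)p_0(y)^2}{e}+\frac{p_0(y)p_1(y)^2}{f}\right\}=\mathbb E\left[\frac{\omega_1\Phi(\mu)+\omega_0\Phi(1-\mu)}{ef}\right].$$

Adding $V_{\mathbf S}$ gives (3). ∎

## B Proof of Theorem 3

**Reduction to one stratum.** Fix $\mathbf S$ and a stratum of $\mathbf Z$. Within it, $\mu=\mu(\mathbf C,\mathbf X)$ is random with mean $\bar\mu=\mu(\mathbf Z)$. A bar on any function of $\mu$ denotes its value at $\bar\mu$. Taking expectations within the stratum, put

$$N=\mathbb E\,g(\mu)-ef\bar\tau^2,\qquad D=g(\bar\mu)-ef\bar\tau^2.$$

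Then $ef\sigma^2_{\mathbf X}$ and $ef\sigma^2_{\mathbf S}$ are the averages of $N$ and $D$ over strata, each plus $ef\operatorname{Var}\tau(\mathbf Z)$. Each stratum is itself a law in $\mathcal P(e,\rho)$ with $\mathbf C=\emptyset$, once the remaining covariates are merged into one. Hence $\Lambda(e,\rho)$ is the supremum of $\max\{1,N/D\}$ over such laws.

**Lower bounds.** Let $B$ be a binary covariate with mean $b$, and consider three boundary laws.

1. Take $Y=B$, $b=1/2$ and $\omega_0=\omega_1=\omega$. Then $N=\omega$ and $D=(1+\omega)/4$. The ratio is
$$\Lambda_1:=\frac{4\omega}{1+\omega}=4(1-\rho).$$
2. Take $Y=B$ and $(\omega_1,\omega_0)=(\omega,0)$. Then $N/D=\omega/(1-b+\omega b^2)$, which tends to $\omega$ as $b\to0$. If $\omega>1/2$, the choice $b=1/(2\omega)$ gives
$$\Lambda_2:=\frac{4\omega^2}{4\omega-1}=\frac{4(1-\rho)^2}{\rho(4-5\rho)}.$$
3. Assume $f\le e$, exchanging the arms if necessary. Take $\mu_1=B$, $\mu_0=1$ and $\omega_1=\omega$. Then $N=efb(1-b)+\omega b$ and $D=fb(1-b)+\omega b(eb+f)$. As $b\to0$, the ratio tends to $(ef+\omega)/\{f(1+\omega)\}\ge(1-\rho)/f$.

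Examples 2 and 3 give $\Lambda(e,\rho)\ge M$. Let $\omega_c=(3+\sqrt5)/2$, which corresponds to $\rho_0$. For $\omega\geq\omega_c$ we have $\Lambda_2\ge\Lambda_1$, with equality at $\omega_c$. The value claimed for $e=1/2$ is attained by example 1 when $1/3<\omega\le\omega_c$, and by example 2 when $\omega\ge\omega_c$.

**Upper bound for general $e$.** Let $u=\min(\mu_0,\mu_1)$, $v=\max(\mu_0,\mu_1)$ and $\kappa=\min(e,f)$. Since $\Phi\le u$ and $u$ is concave, $\mathbb E\Phi(\mu)\le\bar u$. Identity (4) gives a lower bound on $D$ in each of three cases:

- If $\bar v\le1/2$, then $D\ge\bar u/2$.
- If $\bar u\ge1/2$, then $D\ge\omega_1\bar u^3\ge\omega_1\bar u/4$.
- Otherwise, $D\ge\kappa\bar u/2+\omega_1\kappa\bar u\bar v^2\ge\kappa\bar u(1+\omega_1)/4$.

Since $\omega_1\le\omega$ and $\omega_1/(1+\omega_1)\le1-\rho$, each case yields $\omega_1\mathbb E\Phi(\mu)\le4MD$. By symmetry, $\omega_0\mathbb E\Phi(1-\mu)\le4MD$. Concavity of $m(1-m)$ then gives $N\le D+8MD\le9MD$.

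**Upper bound for $e=1/2$.** Theorem 2(a) covers $\omega\le1/3$, so assume $\omega>1/3$. Put $t=\tau/2$. Then $ef\tau^2=t^2$, $u=m-|t|$, $v=m+|t|$ and $\Phi=uvm$. Exchanging the arms if necessary, assume $\bar t\ge0$.

For a fixed distribution of $\mu$, both $N$ and $D$ are affine in $(\omega_1,\omega_0)\in[0,\omega]^2$. It is therefore enough to check the corners. At $(0,0)$ we have $N\le D$. Relabeling $Y$ exchanges $(\omega,0)$ and $(0,\omega)$. Two corners remain.

*The corner $(\omega,\omega)$.* With $s=m-1/2$,

$$g=\frac{1+\omega}4+(3\omega-1)s^2-\omega t^2.$$

Thus $D\ge(1+\omega)(1/4-\bar t^2)$. Since $|s|+|t|\le1/2$, we have $s^2+t^2\le1/4$, and so

$$N-D=(3\omega-1)\operatorname{Var}s-\omega\operatorname{Var}t\le(3\omega-1)\,\mathbb Es^2\le(3\omega-1)(1/4-\bar t^2).$$

These two inequalities give $N\le\Lambda_1D$.

*The corner $(\omega,0)$ with $\omega\ge\omega_c$.* Here

$$g=u(1-v+\omega vm)+|t|-t^2\le\omega u+|t|-t^2 .$$

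The right side equals $\omega m-(\omega-1)|t|-t^2$, which is concave. By Jensen's inequality,

$$N\le\omega\bar u+\bar t(1-2\bar t),\qquad D=\bar u(1-\bar v+\omega\bar v\bar m)+\bar t(1-2\bar t).$$

Since $1-\bar m+\omega\bar m^2\ge1-1/(4\omega)=\omega/\Lambda_2$, we also have

$$1-\bar v+\omega\bar v\bar m=(1-\bar m+\omega\bar m^2)-\bar t(1-\omega\bar m)\ge\frac{\omega}{\Lambda_2}-\bar t(1-\omega\bar m).$$

Therefore

$$\Lambda_2D-N\ge\bar t\,\big\{(\Lambda_2-1)(1-2\bar t)-\Lambda_2\bar u(1-\omega\bar m)\big\}.$$

If $\omega\bar m\ge1$, the braces are nonnegative. If $\omega\bar m<1$, use $\Lambda_2\ge\omega>2$. Then $\bar u\le\bar m<1/2$, so $\Lambda_2\bar u\le\Lambda_2-1$. Also $1-\omega\bar m\le1-2\bar t$, because $\bar m\ge\bar t$. The braces are again nonnegative, and $N\le\Lambda_2D$.

*The corner $(\omega,0)$ with $1/3<\omega<\omega_c$.* Keep the distribution of $\mu$ fixed. At $(\omega_1,\omega_0)=(r,0)$, write $D=D_0+rD_1$ and $N=N_0+rN_1$. We must show that

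$$J(r)=\frac{4r}{1+r}D-N=4rD_1+4(D_0-D_1)\frac r{1+r}-N_0-rN_1$$

is nonnegative on $[1/3,\omega_c]$. Concavity of $g$, proved in Theorem 2(a), gives $J(1/3)\ge0$. The previous case gives $J(\omega_c)\ge0$. If $D_0\ge D_1$, then $J$ is concave and we are done.

Suppose $D_0<D_1$. Since $1-2\bar t\ge\bar u$,

$$D_0=\bar u(1-\bar v)+\bar t(1-2\bar t)\ge\bar u(1-\bar m),\qquad D_1=\bar u\bar v\bar m\ge\bar u\bar m^2 .$$

Hence $D_0+D_1\ge3\bar u/4$, while $N_1=\mathbb E\Phi(\mu)\le\bar u$. For $r\ge1/3$,

$$J'(r)\ge4D_1+\tfrac94(D_0-D_1)-N_1\ge\tfrac74(D_0+D_1)-\bar u\ge0.$$

Thus $J(r)\ge J(1/3)\ge0$. ∎

## C Proof of Theorem 5

All tables in the procedure are root-$n$ consistent. The lemma of Appendix A, with $\mathbf Z=\mathbf C\cup\mathbf X$ and $\mathbf Z'=\mathbf C$, gives asymptotic normality with variance $\sigma^2_*$.

(a) By Appendix A and iterated expectation, each $\lambda_{\mathbf S}$ is feasible in (8). Hence $\sigma^2_*\le V_{\mathbf X}+Q(\lambda_{\mathbf S})\le V_{\mathbf S}+Q(\lambda_{\mathbf S})=\sigma^2_{\mathbf S}$.

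(b) Let $\mathbf C=\emptyset$, let $X$ be a fair bit, and let $\mu_a(X)\to X$ through laws satisfying P4. By (3),

$$\sigma^2_\emptyset\to\frac{2+\omega_0+\omega_1}{8ef},\qquad\sigma^2_{\{X\}}\to\frac{\omega_0+\omega_1}{2ef},\qquad V_{\{X\}}\to0.$$

For $\lambda=X+Ac_X$, the constraints in (8) read

$$\tfrac12\sum_xc_x\,p(Y=y\mid A=1,X=x)=\mathbb E[\alpha(Y-X)\mathbb I(Y=y)],\qquad y=0,1.$$

The matrix of this system tends to half the identity, and its right side tends to zero. There are thus feasible solutions with $c_0,c_1\to0$. For these, $Q(\lambda)\to0$, and so $\sigma^2_*\to0$.

(c) Let $\chi$ be the influence function of a regular asymptotically linear estimator. Its covariance with the full-data score of any parameter equals the corresponding derivative of $\psi$. Since $R$ is binary, we can write $\chi=\phi+(R/\pi_Y-1)h$, where $\phi$ and $h$ are functions of $(A,Y,\mathbf C,\mathbf X)$. The value of $\chi$ at $R=0$ is $\phi-h$, which cannot depend on the unobserved $Y$. The scores give three conditions:

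- The scores for $\pi_y$ give $\mathbb E[h\mid Y,\mathbf C]=0$.
- The scores for $\mu_a(\mathbf C,\mathbf X)$ give $\phi|_{Y=1}-\phi|_{Y=0}=\alpha$.
- The scores for the covariate distribution give $\mathbb E[\phi\mid\mathbf C,\mathbf X]=\tau(\mathbf C,\mathbf X)-\psi$.

The first two show that $h=\alpha(Y-\lambda)$ for some $\lambda$ feasible in (8). The last two show that

$$\operatorname{Var}\phi\ge\mathbb E[\alpha^2\mu_A(1-\mu_A)]+\operatorname{Var}\tau(\mathbf C,\mathbf X)=V_{\mathbf X}.$$

Therefore $\operatorname{Var}\chi=\operatorname{Var}\phi+Q(\lambda)\ge\sigma^2_*$. ∎
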